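\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\proj}[1]{| #1 \rangle \langle #1 |}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcounter{algm}
\newcommand{\boxalgm}[3]{\begin{figure}[htbp]\refstepcounter{algm}\label{#1}
\noindent\fbox{\begin{minipage}{0.97\textwidth}#3\end{minipage}}
\begin{center}Algorithm \thealgm: #2\end{center}\end{figure}}

\begin{document}

\title{Quantum speedup of sequential Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
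\maketitle

\begin{abstract}
Sequential Monte Carlo methods, such as particle filters, multilevel splitting and population annealing, simulate many random trajectories while repeatedly copying the promising ones and discarding the rest. We show that they admit a quadratic quantum speedup in both the accuracy and the length of the trajectories. For a model with $T$ steps which satisfies a second-moment condition, our algorithm estimates the normalising constant up to relative error $\epsilon$ using $O(T/\epsilon)+\Ot(T)$ simulated steps. Classical algorithms need $\Omega(T^2/\epsilon^2)$ steps, and quantum algorithms need $\Omega(T/\epsilon)$. No reversibility or rapid mixing is assumed. For every model, the leading term in our bound is the square root of the asymptotic cost of the standard particle filter. We also show that a trajectory conditioned on an exponentially rare event can be sampled, under the same condition, at nearly the cost of one unconditioned trajectory.
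\end{abstract}

\section{Introduction}

Many quantities are expectations that independent sampling cannot estimate efficiently. The likelihood of a long time series and the probability that a particle crosses a thick shield are two examples: almost all of the expectation comes from an exponentially small fraction of the trajectories. The standard remedy is to let the simulation branch. Trajectories which are doing well are copied, and those which are doing badly are stopped. This idea underlies splitting~\cite{kahn51}, particle filtering~\cite{gordon93} and ``go with the winners'' search~\cite{aldous94}, and is known in general as sequential Monte Carlo~\cite{delmoral04}.

These methods all address the following problem. Let $X_0,\dots,X_T$, with $T\ge2$, be a Markov chain on a finite set, started at a known state $x_0$. We have a subroutine $\A$ which, given $t$ and $X_t$, samples $X_{t+1}$. We also have known non-negative functions $G_0,\dots,G_{T-1}$, called potentials. Define
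\[
\gamma_t(\varphi)=\E\Big[\varphi(X_t)\prod_{r<t}G_r(X_r)\Big],\qquad Z_t=\gamma_t(1),\qquad \eta_t=\gamma_t/Z_t .
\]
Here $\nu(\varphi)$ denotes the integral of a function $\varphi$ against a measure $\nu$. The goal is to estimate the normalising constant $Z_T>0$ up to relative error $\epsilon$. The difficulty depends on the functions
\[
h_{t,s}(x)=\frac{Z_t}{Z_s}\,\E\Big[\prod_{t\le r<s}G_r(X_r)\,\Big|\,X_t=x\Big],\qquad 0\le t\le s\le T .
\]
These compare the prospects of a trajectory at $x$ with those of an average trajectory, and satisfy $\eta_t(h_{t,s})=1$. We assume that we know numbers $K\ge1$ and $\sigma>0$ such that
\begin{equation}\label{eq:params}
\eta_t(h_{t,s}^2)\le K\quad\text{for all }t\le s,\qquad\qquad \sum_{t=1}^T\Var_{\eta_t}(h_{t,T})\le\sigma^2 .
\end{equation}
One can always take $\sigma^2=KT$.

The standard particle filter, with $N$ particles and multinomial resampling, calls $\A$ a total of $NT$ times. Its relative error obeys a central limit theorem whose asymptotic variance is exactly the sum in~(\ref{eq:params})~\cite{delmoral04}. Its cost for small $\epsilon$ is therefore of order $\sigma^2T/\epsilon^2$. We show that a quantum computer achieves the square root of this cost, after a preparation stage which does not depend on $\epsilon$.

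\begin{thm}\label{thm:main}
Assume (\ref{eq:params}), let $\epsilon,\delta\in(0,1/3]$ and put $\alpha=\min\{1,\sigma/\sqrt T\}$. There is a quantum algorithm which outputs $\widetilde Z$ such that $|\widetilde Z-Z_T|\le\epsilon Z_T$ with probability at least $1-\delta$, using
\[
O\left(\frac{\sigma\sqrt T}{\epsilon}\log\frac1\delta+\frac{K^{3/2}\,T}{\alpha^{9/2}}\log^7\frac{KT}{\alpha\delta}\right)
\]
calls to $\A$ and $\A^{-1}$. In particular, for constant $\delta$, the choice $\sigma^2=KT$ gives\footnote{We write $\Ot$ for bounds which hold up to polylogarithmic factors.}
\[
O(\sqrt K\,T/\epsilon)+\Ot(K^{3/2}\,T).
\]
\end{thm}

In the worst case, classical algorithms need $\Omega(KT^2/\epsilon^2)$ calls and quantum algorithms need $\Omega(\sqrt K\,T/\epsilon)$ (Section~\ref{sec:lower}). Theorem~\ref{thm:main} is thus optimal up to logarithmic factors whenever $\epsilon=O(1/K)$. This includes every $\epsilon$ when $K$ is bounded, which is the setting in which particle methods are usually analysed. For larger $\epsilon$ we do not determine the optimal dependence on $K$.

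\subsection{Prior work}

Montanaro~\cite{montanaro15} proved that the mean of a subroutine with variance $\sigma^2$ can be estimated to within $\epsilon$ with $\Ot(\sigma/\epsilon)$ quantum calls. Kothari and O'Donnell~\cite{kothari23} removed the logarithmic factors. There are two direct ways to apply these results here (see Table~\ref{tab:compare}). One is to estimate the mean weight of a whole trajectory, as in recent work on Feynman--Kac functionals~\cite{fk26}. The relative variance of this weight is typically exponential in $T$. Amplitude amplification of rare events~\cite{guo26} has the same limitation, since its cost is the inverse square root of their probability. The other way is to treat an entire particle filter as the subroutine. Under standard mixing conditions, $O(T)$ particles give constant relative variance~\cite{cerou11}, so the cost is $O(T^2/\epsilon)$. This gives no speedup in $T$. We are not aware of a better previous quantum bound for this class of models.

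Quantum algorithms for partition functions also estimate a normalising constant in stages~\cite{montanaro15,harrow20}. For a product of $T$ means, Cornelissen and Hamoudi~\cite{cornelissen23} improved Montanaro's $\Ot(T^2/\epsilon)$ to $\Ot(T^{3/2}/\epsilon)$; see~\cite{cornelissen26,wang26} for later progress on volumes and Gibbs states. These algorithms need to prepare, or reflect about, a state encoding each intermediate distribution. This ability comes from a reversible Markov chain with a spectral gap, or is assumed. In our problem $\eta_t$ is available only through the whole weighted history of the process.

Our proofs use several existing ideas. The walk in Section~\ref{sec:branching} combines the electric-network walk of Belovs~\cite{belovs13}, in the form used for backtracking~\cite{montanaro18}, with complex phases like those of~\cite{kothari23}. We analyse it with the catalyst argument behind the transducers of Belovs, Jeffery and Yolcu~\cite{belovs23,belovs24}. Ambainis and Kokainis~\cite{ambainis17} earlier used the backtracking walk to estimate the size of a tree. Section~\ref{sec:leap} applies the quantum fast-forwarding of Apers and Sarlette~\cite{apers19} to a random walk on a tree of the kind introduced by Sinclair and Jerrum~\cite{sinclair89}. The parameter $K$ was used by Aldous and Vazirani~\cite{aldous94} for tree search.

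\subsection{Techniques}

\begin{table}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Method & Calls to $\A$ and $\A^{-1}$\\
\hline
Any classical algorithm & $\Omega(T^2/\epsilon^2)$\\
Quantum mean estimation on whole trajectories & $2^{\Omega(T)}/\epsilon$\\
Quantum mean estimation on a particle filter (with mixing) & $O(T^2/\epsilon)$\\
Theorem~\ref{thm:main} & $O(T/\epsilon)+\Ot(T)$\\
Any quantum algorithm & $\Omega(T/\epsilon)$\\
\hline
\end{tabular}
\end{center}
\caption{Worst-case cost of estimating $Z_T$ up to relative error $\epsilon$, for fixed $K\ge2$.}
\label{tab:compare}
\end{table}

We first consider simulations in which the rule for copying is fixed in advance: each particle has a Poisson number of children, with a mean which depends on its history. Suppose that one run makes $W$ calls on average and gives an unbiased estimate with variance $V$. Averaging runs achieves error $\epsilon$ at cost $WV/\epsilon^2$. We give a quantum algorithm with cost
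\[
O(\sqrt{WV}/\epsilon),
\]
whatever the depth of the simulation. The square root applies to the work within a run as well as to the number of runs. The algorithm holds a single trajectory, which it lengthens and shortens in superposition. An exact identity shows that this walk acquires a phase which determines the mean.

If we knew every $Z_t$ up to a constant factor, we could choose a copying rule which keeps the expected population constant, and Theorem~\ref{thm:main} would follow. The main obstacle is that these numbers are unknown. A particle filter finds them by comparing many particles, at total cost $T^2$ for bounded $K$. Estimating them one at a time with our quantum algorithm also costs $T^2$. Estimating each ratio $Z_{t+1}/Z_t$ roughly is not enough, as the errors accumulate.

We find all $T$ numbers with $\Ot(T)$ calls. We keep a small classical population for each time $s$, and generate it directly from the population at the earlier time obtained by clearing the lowest set bit of $s$. A quantum subroutine makes this \emph{leap} at a cost nearly linear in its length. The lengths of the leaps sum to $O(T\log T)$. Each population is only $O(\log T)$ leaps away from $x_0$, so sampling noise has little opportunity to build up.

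A leap is not exact, and even a small error in total variation distance could remove the rare particles which matter later. However, a leap can only lose weight. We bound the loss on each trajectory by a hitting time in a tree. Condition~(\ref{eq:params}) then controls the effect of the loss at every later time.

\subsection{Applications}

Section~\ref{sec:problems} gives the precise conditions for the following examples.
\begin{itemize}
\item {\bf Likelihoods.} The likelihood of $T$ observations in a stable hidden Markov model can be estimated with $\Ot(T/\epsilon)$ simulated transitions, independently of the number of hidden states.
\item {\bf Rare events.} Given suitable intermediate levels, a probability $p$ can be estimated with $\Ot(\log(1/p)/\epsilon)$ simulations from one level to the next. Classically this takes $\Omega(\log^2(1/p)/\epsilon^2)$ simulations, while amplitude estimation uses on the order of $1/(\epsilon\sqrt p)$.
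\item {\bf Tree search.} In the setting of Aldous and Vazirani, a vertex at depth $T$ can be found in $\Ot(K^{3/2}T)$ steps.
\item {\bf Partition functions.} A cooling schedule of length $\ell$ gives an estimate with $\Ot(\ell/\epsilon)$ uses of Markov kernels. These need not be reversible, and need only mix within each mode of the distribution.
\end{itemize}

\section{Branching Monte Carlo algorithms}\label{sec:branching}

\subsection{The model}

A \emph{node} is a list $v=(\omega_1,\dots,\omega_t)$ of previous outputs of $\A$, of bounded length $|v|=t$. The nodes form a finite tree whose root $o$ is the empty list. The subroutine is given as a unitary $\A=\sum_v\proj v\otimes\A_v$. Measuring $\A_v\ket0$ gives a string $\omega$, and hence a child $c=(v,\omega)$ of $v$, with probability $p(c|v)$. The string $\omega$ includes all of the workspace, so no garbage has to be erased. As in~\cite{montanaro15}, this covers both reversible implementations of randomised algorithms and quantum algorithms. A \emph{call} is a use of $\A$ or $\A^{-1}$, possibly controlled.

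We measure complexity in calls. Between calls, our walks evaluate known functions and access a constant number of records, at addresses which are in superposition. With random-access gates this is cheap. Without them, a direct implementation needs a number of extra gates per call proportional to the memory size, which grows linearly with the depth.

A \emph{branching process} is specified by known functions $b(v)\ge0$ and $f(v)\in\R$, with $b=0$ at the leaves. It starts with one particle at $o$. A particle at $v$ scores $f(v)$ and has a Poisson number of children with mean $b(v)$, each placed by an independent call to $\A$. The output is the total score.

Let $m(v)$ be the expected number of particles at $v$, and let $H(v)$ be the expected score of a particle at $v$ together with its descendants. Thus
\begin{equation}\label{eq:rec}
m(o)=1,\qquad m(c)=m(v)\,b(v)\,p(c|v),\qquad H(v)=f(v)+b(v)\sum_cp(c|v)H(c).
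\end{equation}
We discard nodes with $m(v)=0$. The mean output is $\mu=H(o)$. We assume that we know positive numbers $W$ and $V$ such that
\begin{equation}\label{eq:WV}
\sum_{v\ne o}m(v)\le W,\qquad\sum_{v\ne o}m(v)H(v)^2\le V .
\end{equation}
The first sum is the expected number of calls. The second is the variance of the output. Indeed, if $V(v)$ is the variance of the score starting from $v$, the formula for a compound Poisson sum gives $V(v)=b(v)\sum_cp(c|v)(V(c)+H(c)^2)$, and we can iterate this from the root.

\subsection{Encoding the mean in a phase}

We work in the space with orthonormal basis $\{\ket v\}$. Absorb into $\ket v$ the product of the phases of the amplitudes along the path to $v$. Then appending $\A_v\ket0$ to $\ket v$ produces $\sum_c\sqrt{p(c|v)}\ket c$.

The \emph{star} of $v$ is the subspace spanned by $v$ and its children. On this subspace define
\[
\ket{e_v}=\frac{\ket v+\sqrt{b(v)}\sum_c\sqrt{p(c|v)}\ket c}{\sqrt{1+b(v)}},\qquad
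\zeta_v=\frac{1+b(v)-if(v)}{1+b(v)+if(v)},\qquad
S_v=(1+\zeta_v)\proj{e_v}-I .
\]
The unitary $S_v$ multiplies $\ket{e_v}$ by $\zeta_v$ and negates its orthogonal complement. The stars of nodes at even depth decompose the whole space, and those of nodes at odd depth decompose the complement of $\ket o$. Put
\[
U_0=\bigoplus_{|v|\text{ even}}S_v,\qquad U_1=\proj o\oplus\bigoplus_{|v|\text{ odd}}S_v,\qquad U=U_1U_0 .
\]
We can implement $U_0$ with two calls. If the depth is odd, apply $\A_v^{-1}$ to the last record, where $v$ is the parent. This takes each $\ket{e_v}$ with $|v|$ even to a known combination of $v$ and $v$ followed by a blank record. Apply the required phases in this basis, and then undo the first operation. The same method works for $U_1$.

\begin{lem}\label{lem:phase}
There is a vector $\ket\xi$ orthogonal to $\ket o$ such that
\[
U(\ket o+\ket\xi)=\frac{1-i\mu}{1+i\mu}\,\ket o+\ket\xi,\qquad
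\|\xi\|^2\le\sum_{v\ne o}m(v)\big(1+H(v)^2\big).
\]
\end{lem}

\begin{proof}
In the star of $v$, consider
\[
\ket{y_v}=\sqrt{m(v)}\,(1+iH(v))\ket v+\sum_c\sqrt{m(c)}\,(1-iH(c))\ket c .
\]
By (\ref{eq:rec}), its real part is $\sqrt{m(v)(1+b(v))}\ket{e_v}$. Its component orthogonal to the real vector $\ket{e_v}$ is therefore purely imaginary. Also by (\ref{eq:rec}),
\[
\langle e_v|y_v\rangle=\sqrt{\frac{m(v)}{1+b(v)}}\;\big(1+b(v)+if(v)\big).
\]
Multiplication by $\zeta_v$ conjugates this number, and negation conjugates the orthogonal component. So $S_v$ maps $\ket{y_v}$ to its complex conjugate.

Now let $\ket z=\sum_v\sqrt{m(v)}\,\big(1+(-1)^{|v|}iH(v)\big)\ket v$. Its restriction to the star of any even node $v$ is $\ket{y_v}$, so $U_0\ket z=\ket{\bar z}$. The restriction of $\ket{\bar z}$ to the star of any odd node $v$ is again $\ket{y_v}$. So $U_1$ conjugates every entry of $\ket{\bar z}$ except the one at the root. Hence $U$ changes the root entry of $\ket z$ from $1+i\mu$ to $1-i\mu$, and fixes the other entries. Divide by $1+i\mu$, which has modulus at least $1$.
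\end{proof}

The vector $\ket\xi$ is unknown, but it never has to be prepared. The next lemma is a special case of the implementation of transducers; we include its short proof.

\begin{lem}[cf.~\cite{belovs23,belovs24}]\label{lem:catalyst}
Suppose that $U(\ket o+\ket\xi)=\kappa\ket o+\ket\xi$, where $\ket\xi\perp\ket o$ and $\|\xi\|^2\le C$ for a known $C\ge1$. Then $\kappa$ can be estimated to within $1/5$, except with probability $\delta\le1/3$, with $O(C\log(1/\delta))$ controlled uses of $U$.
\end{lem}

\begin{proof}
Let $\mathcal L$ be the complement of $\ket o$. Replace $\ket o$ with $J=\lceil400C\rceil$ orthonormal copies $\ket{o_1},\dots,\ket{o_J}$. Let $U^{(j)}$ act as $U$ on $\C\ket{o_j}\oplus\mathcal L$ and fix the other copies. Put $\ket{\bar o}=J^{-1/2}\sum_j\ket{o_j}$ and $Q=U^{(J)}\cdots U^{(1)}$. Applying the hypothesis once for each $j$ gives
\[
Q\big(\ket{\bar o}+J^{-1/2}\ket\xi\big)=\kappa\ket{\bar o}+J^{-1/2}\ket\xi .
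\]
Therefore $|\langle\bar o|Q\ket{\bar o}-\kappa|\le2\sqrt{C/J}\le1/10$. Estimate $\langle\bar o|Q\ket{\bar o}$ to within $1/10$ using $O(\log(1/\delta))$ Hadamard tests.
\end{proof}

\subsection{Estimating the mean of a branching process}

We may assume that $f(o)=0$, as this known score can be added at the end. Algorithm~\ref{alg:branch} repeatedly halves an interval containing $\mu$. In each round it rescales the process to balance the two terms in the bound on $\|\xi\|^2$.

\boxalgm{alg:branch}{Estimating the mean of a branching process}{
{\bf Input:} a branching process with $f(o)=0$, bounds $W,V$ as in (\ref{eq:WV}), and $\epsilon,\delta$.
\begin{enumerate}
\item Set $\mu_0=0$ and $k=\lceil\log_2(\sqrt{WV}/\epsilon)\rceil$. If $k\le0$, output $0$.
\item For $j=0,\dots,k-1$:
\begin{enumerate}
\item Set $\Delta=2^{-j}\sqrt{WV}$ and $\lambda=\sqrt{V/W}/\Delta$. Modify the original process by multiplying $b(o)$ by $\lambda$, dividing all scores by $\lambda\Delta$, and setting $f(o)=-\mu_j/\Delta$.
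\item Apply Lemma~\ref{lem:catalyst} to the walk $U$ of the modified process, with $C=2^{j+1}$ and failure probability $2^{j-k}\delta$. Call the estimate $\widetilde\kappa$.
\item Let $\phi$ be the point of $[-\pi/4,\pi/4]$ nearest to $-\frac12\arg\widetilde\kappa$. Set $\mu_{j+1}=\mu_j+\Delta\tan\phi$.
\end{enumerate}
\item Output $\mu_k$.
\end{enumerate}}

\begin{thm}\label{thm:branch}
For $\epsilon>0$ and $\delta\le1/3$, Algorithm~\ref{alg:branch} makes $O((\sqrt{WV}/\epsilon)\log(1/\delta))$ calls, and its output is within $\epsilon$ of $\mu$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
We show by induction that $|\mu-\mu_j|\le2^{-j}\sqrt{WV}$ if no round fails. For $j=0$, apply Cauchy--Schwarz to $\mu=\sum_{|v|=1}m(v)H(v)$.

In round $j$, the modification multiplies $m(v)$ by $\lambda$ and divides $H(v)$ by $\lambda\Delta$ for every $v\ne o$. The new mean is $q=(\mu-\mu_j)/\Delta\in[-1,1]$. Lemma~\ref{lem:phase} gives the phase $\kappa=e^{-2i\arctan q}$, with
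\[
\|\xi\|^2\le\lambda W+\frac{V}{\lambda\Delta^2}=\frac{2\sqrt{WV}}{\Delta}=2^{j+1}.
\]
If $|\widetilde\kappa-\kappa|\le1/5$, then $|\phi-\arctan q|\le\frac12\arcsin\frac15<\frac14$. Since $\tan$ is $2$-Lipschitz on $[-\pi/4,\pi/4]$, we get $|\mu-\mu_{j+1}|\le\Delta/2$.

The failure probabilities sum to less than $\delta$. The number of calls is
\[
O\Big(\sum_{j<k}2^j\big(k-j+\log(1/\delta)\big)\Big)=O\big(2^k\log(1/\delta)\big).\qedhere
\]
\end{proof}

For a tree of depth one with $b(o)=1$, we can take $W=1$ and $V=\E[f^2]$. After subtracting one classical sample from $f$, as in~\cite{montanaro15}, this case of Theorem~\ref{thm:branch} is the optimal mean estimation bound of~\cite{kothari23}. Note that $V$ is the variance with Poisson numbers of children. We do not claim the theorem with the smaller variance that other offspring distributions may give.

\section{Sequential Monte Carlo}\label{sec:smc}

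We return to the setting of Theorem~\ref{thm:main}. A node $v$ at depth $t$ now determines a trajectory $x_0,\dots,x_t$, and $\A_v$ depends only on $t$ and $x_t$. Fix $\alpha\in(0,1]$. We call $w_t$ a \emph{valid normaliser} if
\[
|w_t/Z_t-1|\le\alpha/2 .
\]
In particular, $1/2\le w_t/Z_t\le3/2$. We always take $w_0=Z_0=1$.

\subsection{Estimation with given normalisers}\label{sec:given}

Given positive numbers $w_t$, define the copying rule
\begin{equation}\label{eq:b}
b(v)=G_t(x_t)\,w_t/w_{t+1}\qquad(|v|=t<T),
\end{equation}
with $b=0$ at depth $T$. By (\ref{eq:rec}), $\sum_{|v|=t}m(v)\varphi(x_t)=\gamma_t(\varphi)/w_t$ for every $\varphi$. If the score is $1$ at depth $T$ and $0$ elsewhere, the expected score from a node at depth $t$ is
\begin{equation}\label{eq:H1}
H_1(v)=\rho_t\,h_{t,T}(x_t),\qquad\text{where }\rho_t=\frac{w_t/Z_t}{w_T/Z_T}.
\end{equation}

\begin{lem}\label{lem:given}
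Let $\alpha=\min\{1,\sigma/\sqrt T\}$. Given valid normalisers $w_0,\dots,w_T$, we can estimate $Z_T$ up to relative error $\epsilon$, except with probability $\delta$, using $O((\sigma\sqrt T/\epsilon)\log(1/\delta))$ calls.
\end{lem}

\begin{proof}
Use the rule (\ref{eq:b}), with scores $f(v)=b(v)-1$ for $0<|v|<T$ and $f(v)=0$ otherwise. Induction from the leaves in (\ref{eq:rec}) gives $H(v)=H_1(v)-1$ for all $v\ne o$. Hence $\mu=Z_T/w_T-b(o)$, where $b(o)$ is known.

Validity implies $Z_t/w_t\le2$, $\rho_t\le3$ and $|\rho_t-1|\le2\alpha$. So we can take $W=2T$, and
\[
\sum_{v\ne o}m(v)H(v)^2=\sum_{t=1}^T\frac{Z_t}{w_t}\Big(\rho_t^2\Var_{\eta_t}(h_{t,T})+(\rho_t-1)^2\Big)\le18\sigma^2+8\alpha^2T\le26\sigma^2 .
\]
Apply Theorem~\ref{thm:branch} with accuracy $2\epsilon/3$. This determines $Z_T$ to within $2\epsilon w_T/3\le\epsilon Z_T$.
\end{proof}

\subsection{Leaping over many steps}\label{sec:leap}

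A \emph{population} is a finite list of states with positive weights, which we identify with a measure $\nu$. We want to move a population from time $a$ to time $s>a$ without resampling at the times in between. Put $d=s-a+1$, and suppose that we have valid normalisers $w_a,\dots,w_s$.

Build a tree with a new root $o$, which has one child for each member of $\nu$. We say that these children are at level $a$, and let $m(v)$ be the weight of the member divided by $w_a$. Below them, continue to level $s$ using $\A$, with $b$ and $m$ given by (\ref{eq:b}) and (\ref{eq:rec}). A node $v$ at level $s$ determines a trajectory $x_a,\dots,x_s$. For any function $F$ of this trajectory,
\begin{equation}\label{eq:paths}
\sum_{v\text{ at level }s}w_s\,m(v)\,F(x_a,\dots,x_s)=\sum_x\nu(x)\,\E\Big[F(X_a,\dots,X_s)\prod_{a\le r<s}G_r(X_r)\,\Big|\,X_a=x\Big].
\end{equation}
The right-hand side does not depend on the normalisers. We would therefore like to sample nodes at level $s$ in proportion to $m(v)$. We use the following result.

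\begin{thm}[Quantum fast-forwarding~\cite{apers19}]\label{thm:qff}
Let $P$ be a reversible Markov chain, and let $D(v,v')=\sqrt{P(v,v')P(v',v)}$. Let $\Gamma$ be a unitary which maps $\ket v\ket0$ to $\sum_{v'}\sqrt{P(v,v')}\ket v\ket{v'}$. For any integer $\tau\ge1$ and any $\delta'\in(0,1/2)$, there is a circuit with $O(\sqrt{\tau\log(1/\delta')})$ controlled uses of $\Gamma$ and $\Gamma^{-1}$ whose block with all ancillas equal to $0$ is within $\delta'$ of $D^\tau$ in operator norm.
\end{thm}

The error of a leap will be expressed through the functions
\[
g_t=\frac1{3d}\Big(2\sum_{r=t}^sh_{t,r}+d\,h_{t,s}\Big),\qquad a\le t\le s .
\]
The coefficients of the $h_{t,r}$ are non-negative and sum to at most $1$. By (\ref{eq:params}) and Cauchy--Schwarz,
\begin{equation}\label{eq:g}
\eta_t(g_t)\le1,\qquad\eta_t(g_t\,h_{t,u})\le K\quad\text{for every }u\ge t .
\end{equation}

\begin{lem}[Leap]\label{lem:leap}
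Let $0<\theta<1$. There are numbers $A(v)\in[0,1]$, indexed by the nodes at level $s$, such that
\begin{equation}\label{eq:loss}
1-A(v)\le48\,\theta^2\,\frac{\nu(g_a)}{Z_a}+\frac{48\,\theta}{dK}\sum_{t=a}^sg_t(x_t),
\end{equation}
and the following holds. Consider the distribution which returns each node $v$ at level $s$ with probability $\theta^2m(v)A(v)$, and otherwise returns nothing. It can be sampled to within $\delta'$ in total variation distance using $O\big(d\sqrt{(K/\theta)\log(1/\delta')}\big)$ calls.
\end{lem}

\begin{proof}
Put $\Lambda=d/\theta^2$ and $\tau=\lceil d^2K/\theta\rceil$. Give the nodes weights
\[
\pi(o)=\Lambda,\qquad\pi(v)=(1+b(v))\,m(v)\ \text{ at levels }a,\dots,s-1,\qquad\pi(v)=d\,m(v)\ \text{ at level }s .
\]
We first bound the weights of subtrees. Let $y$ be a node at level $t$ with state $x$, and let $\mathcal T_y$ consist of $y$ and its descendants. The sum of $m$ over level $r$ of $\mathcal T_y$ is
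\[
m(y)\,\frac{w_tZ_r}{w_rZ_t}\,h_{t,r}(x)\le4\,m(y)\,h_{t,r}(x).
\]
As $b(v)m(v)$ is the sum of $m$ over the children of $v$, it follows that
\begin{equation}\label{eq:subtree}
\pi(\mathcal T_y)\le12\,d\,m(y)\,g_t(x).
\end{equation}
Summing over level $a$, the total weight $\Pi$ of the nodes other than $o$ satisfies
\begin{equation}\label{eq:Pi}
\frac{\nu(1)}{w_a}\le\Pi\le24\,d\,\frac{\nu(g_a)}{Z_a}.
\end{equation}
If $\nu(1)/w_a>\Lambda$, return nothing and take $A=0$. In this case (\ref{eq:Pi}) shows that the right-hand side of (\ref{eq:loss}) exceeds $1$. From now on assume that $\nu(1)/w_a\le\Lambda$.

Define a chain $P_0$ on the tree as follows.
\begin{itemize}
\item From $o$, move to each child $v$ with probability $m(v)/\Lambda$, and otherwise stay.
\item From $v$ at a level $t<s$, move to the parent with probability $1/(1+b(v))$, and otherwise move to a child sampled by $\A$.
\item From level $s$, move to the parent with probability $1/d$, and otherwise stay.
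\end{itemize}
This chain is reversible with respect to $\pi$, as the flow along the edge above $v$ is $m(v)$ in both directions. Let $P=(I+P_0)/2$.

One call implements the unitary $\Gamma$ for $P$, except that downward moves may carry the phases of $\A$. Because the graph is a tree, these phases conjugate $D$ by a diagonal unitary. The circuit of Theorem~\ref{thm:qff} implements a polynomial in $D$, so they do not affect the outcome probabilities. Apply the circuit to $\ket o$ and measure. Return the node $v$ if the ancillas are $0$ and $v$ is at level $s$. Up to total error $O(\delta')$, which we absorb by rescaling $\delta'$, this happens with probability
\[
D^\tau(v,o)^2=\frac{\pi(v)}{\pi(o)}P^\tau(v,o)^2=\theta^2m(v)A(v),\qquad\text{where }A(v):=P^\tau(v,o)^2\le1 .
\]

It remains to prove (\ref{eq:loss}). Under $P_0$, the expected time to reach the parent of $y$ from $y$ is $\pi(\mathcal T_y)/m(y)$. To see this, restrict the walk to $\mathcal T_y$ together with the edge above $y$. The parent then has weight $m(y)$, so its mean return time is $1+\pi(\mathcal T_y)/m(y)$. Passing to $P$ doubles expected hitting times. By (\ref{eq:subtree}) and Markov's inequality, $P$ started at $v$ fails to reach $o$ within $\tau$ steps with probability at most
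\[
\frac{24\,d}{\tau}\sum_{t=a}^sg_t(x_t)\le\frac{24\,\theta}{dK}\sum_{t=a}^sg_t(x_t).
\]
The eigenvalues of the reversible chain $P$ are non-negative, so $P^j(o,o)\ge\Lambda/(\Lambda+\Pi)\ge1-\Pi/\Lambda$ for every $j$. The strong Markov property and (\ref{eq:Pi}) now give
\[
1-P^\tau(v,o)\le24\,\theta^2\frac{\nu(g_a)}{Z_a}+\frac{24\,\theta}{dK}\sum_{t=a}^sg_t(x_t).
\]
Finally, $1-A(v)\le2(1-P^\tau(v,o))$.
\end{proof}

\subsection{Computing the normalisers}\label{sec:normalisers}

For $s\ge1$, let $a(s)$ be $s$ minus the largest power of two dividing $s$. This is the indexing rule of a Fenwick tree~\cite{fenwick94}. Algorithm~\ref{alg:norm} builds the population at time $s$ by leaping from time $a(s)$. As we control only second moments, one sequence of populations will be inaccurate at some times. We therefore run several copies in step, and all of them use the median of their estimates.

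\boxalgm{alg:norm}{Computing the normalisers}{
{\bf Input:} a model with $\eta_t(h_{t,s}^2)\le K$ for all $t\le s$, and $\alpha\in(0,1]$, $\delta\in(0,1/3]$.
\begin{enumerate}
\item Set $L=\lceil\log_2T\rceil$, $\theta=\alpha/(4000L)$, $N=\lceil K/\theta^4\rceil$ and $R=2\lceil\log_2(2T/\delta)\rceil+1$.
\item Set $w_0=1$. For $j=1,\dots,R$, let $\nu_0^j$ consist of $x_0$ with weight $1$.
\item For $s=1,\dots,T$:
\begin{enumerate}
\item Let $w_s$ be the median of $\nu_{s-1}^1(G_{s-1}),\dots,\nu_{s-1}^R(G_{s-1})$. If $w_s=0$, report failure.
\item If $s<T$, then for each $j$ run the leap of Lemma~\ref{lem:leap} $N$ times, from $\nu^j_{a(s)}$ to time $s$, with parameters $\theta$ and $\delta'=\delta/(2RNT)$. Let $\nu_s^j$ consist of the final states of the nodes returned, each with weight $w_s/(N\theta^2)$.
\end{enumerate}
\item Output $w_0,\dots,w_T$.
\end{enumerate}}

\begin{thm}\label{thm:norm}
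With probability at least $1-\delta$, all of the normalisers output by Algorithm~\ref{alg:norm} are valid. The algorithm makes $O\big(K^{3/2}\,T\alpha^{-9/2}\log^7(KT/(\alpha\delta))\big)$ calls.
\end{thm}

The copies are not independent, because they share the normalisers. To deal with this, we first analyse one copy whose normalisers are chosen by an adversary.

\begin{lem}\label{lem:one}
Consider one copy $\nu_0,\nu_1,\dots$ in which the leaps are sampled exactly. Suppose that each $w_s$ is valid, but is otherwise an arbitrary function of the history before $\nu_s$ is generated. Then, for each $u\in\{1,\dots,T\}$,
\[
\Pr\big[\,|\nu_{u-1}(G_{u-1})/Z_u-1|>\alpha/2\,\big]\le1/8 .
\]
\end{lem}

\begin{proof}
Let $\mathcal F_s$ be the history up to and including the choice of $w_s$. In the tree of the leap to time $s$,
\begin{equation}\label{eq:condmean}
\E[\nu_s(\varphi)\mid\mathcal F_s]=\sum_vw_s\,m(v)A(v)\,\varphi(x_s),
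\end{equation}
where sums over $v$ are over level $s$. Since $A\le1$, equation (\ref{eq:paths}) and induction on $s$ give
\begin{equation}\label{eq:dom}
\E[\nu_s(\varphi)]\le\gamma_s(\varphi)\qquad\text{for every fixed }\varphi\ge0 .
\end{equation}

Let $0=s_0<s_1<\dots<s_k=u-1$ be the sequence with $s_{i-1}=a(s_i)$. Here $k$ is the number of ones in the binary expansion of $u-1$, so $k\le L$. Put
\[
Y_i=\nu_{s_i}(h_{s_i,u})/Z_{s_i}.
\]
Then $Y_0=1$ and $Y_k=\nu_{u-1}(G_{u-1})/Z_u$. Fix $i\ge1$, and write $a=s_{i-1}$ and $s=s_i$. We split $Y_i-Y_{i-1}$ into sampling noise and lost weight.

\emph{Sampling noise.} Let $E_i=Y_i-\E[Y_i\mid\mathcal F_s]$. The $N$ leaps are independent given $\mathcal F_s$, so
\[
\E[E_i^2\mid\mathcal F_s]\le N\Big(\frac{w_s}{N\theta^2Z_s}\Big)^2\sum_v\theta^2m(v)A(v)\,h_{s,u}(x_s)^2
\le\frac2{N\theta^2}\cdot\frac{\E[\nu_s(h_{s,u}^2)\mid\mathcal F_s]}{Z_s}.
\]
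By (\ref{eq:dom}), $\E[E_i^2]\le2K/(N\theta^2)\le2\theta^2$. Hence $\E|E_i|\le2\theta$.

\emph{Lost weight.} By (\ref{eq:paths}) and the Markov property, $Z_s^{-1}\sum_vw_sm(v)h_{s,u}(x_s)=Y_{i-1}$. Combining this with (\ref{eq:condmean}) and (\ref{eq:loss}) gives
\[
0\le Y_{i-1}-\E[Y_i\mid\mathcal F_s]\le48\,\theta^2B_i\,Y_{i-1}+C_i,
\]
where, with $d$ and $g_t$ as defined for this leap,
\[
B_i=\frac{\nu_a(g_a)}{Z_a},\qquad C_i=\frac{48\,\theta}{dKZ_s}\sum_vw_s\,m(v)\,h_{s,u}(x_s)\sum_{t=a}^sg_t(x_t).
\]
By (\ref{eq:dom}) and (\ref{eq:g}), $\E[B_i]\le1$. By (\ref{eq:paths}), $C_i$ is the integral of a fixed non-negative function against $\nu_a$. So (\ref{eq:dom}) lets us replace $\nu_a$ with $\gamma_a$, and
\[
\E[C_i]\le\frac{48\,\theta}{dK}\sum_{t=a}^s\frac1{Z_u}\E\Big[g_t(X_t)\prod_{r<u}G_r(X_r)\Big]
=\frac{48\,\theta}{dK}\sum_{t=a}^s\eta_t(g_t\,h_{t,u})\le48\,\theta .
\]

By Markov's inequality, the conditions
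\[
\max_iB_i\le1/\theta,\qquad\sum_i(|E_i|+C_i)\le\alpha/8
\]
both hold except with probability $L\theta+400L\theta/\alpha<1/8$. Suppose that they do. As $Y_i\le Y_{i-1}+E_i$, every $Y_i$ is at most $1+\alpha/8\le9/8$. In the other direction,
\[
Y_k\ge1-\frac\alpha8-48\,\theta L\cdot\frac98\ge1-\frac\alpha2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Consider a modified process in which any invalid median $w_s$ is replaced with $Z_s$ before it is used. It agrees with the algorithm until the first invalid median. There are at most $RNT$ leaps, so at a cost of $\delta/2$ in probability we may also assume that they are exact. It suffices to show that in this process the median at each fixed time $u$ is invalid with probability at most $\delta/(2T)$.

Call a copy \emph{bad} if the event in Lemma~\ref{lem:one} occurs for it. For a possible history $\mathbf h=(w_0,\nu_0,\dots,w_s,\nu_s)$ of one copy, define $\Phi_s(\mathbf h)$ by backward induction. Let $\Phi_{u-1}$ be the indicator that the copy is bad, and let
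\[
\Phi_{s-1}(\mathbf h)=\sup_{w_s\text{ valid}}\E[\Phi_s\mid\mathbf h,w_s].
\]
Each step has finitely many outcomes, so an adversary can come arbitrarily close to these suprema. Lemma~\ref{lem:one} therefore gives $\Phi_0\le1/8$.

Given the joint history up to the choice of $w_s$, the populations $\nu_s^1,\dots,\nu_s^R$ are independent. The law of each depends only on its own history and on $w_s$. Hence, for any set $J$ of copies, the product over $J$ of their values of $\Phi_s$ is a supermartingale. All copies in $J$ are thus bad with probability at most $8^{-|J|}$. An invalid median requires at least $R/2$ bad copies. This has probability at most $2^R8^{-R/2}=2^{-R/2}\le\delta/(2T)$.

For the complexity, at most $T/2^i$ times $s<T$ have $s-a(s)=2^i$. So the values of $d$ for the $T-1$ leaps sum to $O(TL)$. By Lemma~\ref{lem:leap}, the number of calls is
\[
O\Big(RN\cdot TL\cdot\sqrt{(K/\theta)\log(1/\delta')}\Big),
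\]
and substituting the parameters gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:norm} with $\alpha=\min\{1,\sigma/\sqrt T\}$, and then apply Lemma~\ref{lem:given}. Allow each stage failure probability $\delta/2$.
\end{proof}

When $K$ is much larger than $T$, it is cheaper to find the normalisers one at a time. Suppose that $w_0,\dots,w_{s-1}$ are valid, and begin with the overestimate $w_s=2w_{s-1}\max_xG_{s-1}(x)$. Stop the process (\ref{eq:b}) at depth $s$, with score $1$ there. Its mean is $Z_s/w_s\le1$, and by (\ref{eq:H1}) we can take $W=2T$ and $V=2KT$. Estimate the mean to within $\alpha/20$. If the estimate is below $1/4$, halve $w_s$ and repeat. Otherwise, multiplying $w_s$ by the estimate makes it valid. Each $s$ needs $O(\log(2G_*))$ rounds, where $G_*=\max_{t,x}G_t(x)/\eta_t(G_t)$. Taking the better of the two methods with $\alpha=1$, and suppressing factors of $\log G_*$ as well, the total cost of estimating $Z_T$ is
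\[
\Ot\big(\sqrt K\,T\,(1/\epsilon+\min\{K,T\})\big).
\]

\subsection{Expectations and samples}

Let $\mathbb Q$ be the law of the trajectory reweighted by $\prod_{r<T}G_r(X_r)/Z_T$. In a hidden Markov model this is the posterior distribution. When the potentials are indicator functions, it is the law of the chain conditioned on survival.

\begin{cor}\label{cor:sample}
After the $\Ot(K^{3/2}T)$ calls of Algorithm~\ref{alg:norm} with $\alpha=1$, and provided that it succeeds:
\begin{enumerate}
\item for any function $F$ of the trajectory with $|F|\le1$, $O(\sqrt K\,T/\epsilon)$ calls suffice to estimate $\E_{\mathbb Q}[F]$ to within $\epsilon$ with probability at least $2/3$;
\item $\Ot(\sqrt K\,T/\delta^{5/2})$ calls suffice to sample a trajectory from within $\delta$ of $\mathbb Q$ in total variation distance.
\end{enumerate}
\end{cor}

\begin{proof}
For the first part, use (\ref{eq:b}) with score $F$ at depth $T$ and $0$ elsewhere. Then $|H|\le H_1$, so we can take $W=2T$ and $V=18KT$. The mean is $(Z_T/w_T)\E_{\mathbb Q}[F]$. Estimate it by Theorem~\ref{thm:branch}, do the same for $F=1$, and divide, using $Z_T/w_T\ge2/3$.

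For the second part, leap from $x_0$ to time $T$ with $\theta=\delta/400$. Regard $\mathbb Q$ as a distribution on the nodes at depth $T$, so that $m(v)=(Z_T/w_T)\mathbb Q(v)$. By (\ref{eq:loss}) and (\ref{eq:g}),
\[
\E_{\mathbb Q}[1-A]\le48\,\theta^2+48\,\theta\le\delta/4 .
\]
So the leap returns a node with probability at least $\theta^2/2$. Conditioned on this, the law of the node is proportional to $\mathbb Q(v)A(v)$, and is therefore within $\delta/4$ of $\mathbb Q$. Repeat $O(\theta^{-2}\log(1/\delta))$ times, with $\delta'$ a sufficiently small power of $\delta$, and output the first trajectory returned.
\end{proof}

\subsection{Some sequential Monte Carlo problems}\label{sec:problems}

We write $M_t$ for the transition kernel from time $t$ to time $t+1$.

{\bf Likelihoods in hidden Markov models.} Let $G_t(x)$ be the likelihood of the observation at time $t$ given the hidden state $x$. Then $Z_T$ is the likelihood of all $T$ observations. One familiar sufficient condition for stability is that $M_t(x,y)\le c\,M_t(x',y)$ for all $x,x',y$, and that $\eta_t(G_t^2)\le B\,\eta_t(G_t)^2$. For $t<s$, the function $h_{t,s}$ is proportional to $G_t\cdot M_th_{t+1,s}$, and the second factor varies by a ratio of at most $c$. So $h_{t,s}\le c\,G_t/\eta_t(G_t)$, and we can take $K=c^2B$. For constant $c$ and $B$, we can estimate the likelihood with $\Ot(T/\epsilon)$ calls.

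{\bf Rare events.} Suppose that an event of probability $p$ consists of a Markov process reaching each of $\ell$ nested levels before it stops. Let $X_t$ be the state on first reaching level $t$, or a failure symbol, and let $G_t$ be the indicator of not having failed. A call simulates the process from one level to the next. With $T=\ell+1$ and a trivial last step, $Z_T=p$.

Assume that each level is reached from the previous one with probability between $1/4$ and $3/4$, so that $\ell=\Theta(\log(1/p))$. Assume also that the probability of reaching any later level, as a function of the entrance state at level $t$, has second moment at most $B$ times its squared mean. Then we can take $K=4B$. For constant $B$, we obtain $p$ up to relative error $\epsilon$ with $\Ot(\log(1/p)/\epsilon)$ calls.

{\bf Go with the winners.} A particle descends a tree by choosing random children, and stops at a leaf. The task is to find a vertex at depth $T$. Let $G_t$ be the indicator that the current vertex is not a leaf. The least valid $K$ is then the imbalance parameter of Aldous and Vazirani~\cite{aldous94}, whose classical algorithm is polynomial in $K$ and $T$. Corollary~\ref{cor:sample} finds such a vertex with $\Ot(K^{3/2}T)$ calls.

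{\bf Partition functions without global mixing.} Let $\mathcal Z(\beta)=\sum_{x\in\Omega}e^{-\beta\mathcal E(x)}$, and let $\pi_t$ be the Gibbs distribution at inverse temperature $\beta_t$, where $0=\beta_0<\dots<\beta_\ell$. Put $G_0=1$ and $G_t=e^{-(\beta_t-\beta_{t-1})\mathcal E}$. Suppose that the given schedule is $B$-Chebyshev~\cite{stefankovic09}, meaning that $\pi_{t-1}(G_t^2)\le B\,\pi_{t-1}(G_t)^2$.

Following Schweizer~\cite{schweizer12}, we describe the modes by partitions $\mathcal P_1,\dots,\mathcal P_{\ell-1}$ of $\Omega$, each refining the one before. For $1\le t<\ell$, suppose that we can run a kernel $M_t$ which preserves $\pi_t$ and satisfies $M_t(x,y)\le2\pi_t(y\mid S)$, where $S\in\mathcal P_t$ is the cell containing $x$. Such a kernel mixes within a cell and never leaves it. Suppose also that $\pi_s(S)\le c\,\pi_t(S)$ for all $s\ge t$ and $S\in\mathcal P_t$.

Take $X_1\sim\pi_0$, $T=\ell+1$, and let $M_\ell$ be the identity. Then $\eta_t=\pi_{t-1}$ for $t\ge1$, and $Z_T=\mathcal Z(\beta_\ell)/|\Omega|$. For $1\le t<\ell$ and $s>t$, later kernels never enter or leave $S\in\mathcal P_t$, so $\pi_t(h_{t+1,s}\mathbf 1_S)=\pi_{s-1}(S)$. Hence $M_th_{t+1,s}\le2c$ and $h_{t,s}\le2c\,G_t/\pi_{t-1}(G_t)$. The last bound also holds for $t=\ell$, so we can take $K=4c^2B$. For constant $c$ and $B$, we can estimate $\mathcal Z(\beta_\ell)$ with $\Ot(\ell/\epsilon)$ uses of the kernels and of a sampler for $\pi_0$. The kernels may be non-reversible and may have no spectral gap. This result does not accelerate the mixing within each kernel.

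\section{Lower bounds}\label{sec:lower}

The leading term of Theorem~\ref{thm:main} is optimal, by a standard two-point argument.

\begin{prop}\label{prop:lower}
Let $K\ge2$, $T\ge2$ and $\epsilon\le1/8$. Consider an algorithm which estimates $Z_T$ up to relative error $\epsilon$, with probability at least $2/3$, for all models with parameter $K$. It needs $\Omega(\sqrt K\,T/\epsilon)$ calls if it is quantum, and $\Omega(KT^2/\epsilon^2)$ calls if it is classical.
\end{prop}

\begin{proof}
Let $X_1,\dots,X_T$ be independent bits with mean $p$. Let $G_0=1$, and $G_t(x)=x$ for $t\ge1$. Then $Z_T=p^{T-1}$ and $\eta_t(h_{t,s}^2)\le1/p$. Compare $p=1/K$ with $p'=p\,(1+4\epsilon/(T-1))\le3/4$. The two values of $Z_T$ differ by a factor of at least $1+4\epsilon>(1+\epsilon)/(1-\epsilon)$, so the algorithm distinguishes the two models.

Implement $\A$ as a rotation by $\arcsin\sqrt p$ or by $\arcsin\sqrt{p'}$. These unitaries differ by $O(\epsilon/(T\sqrt K))$ in operator norm, and the hybrid argument~\cite{bennett97} gives the quantum bound. The squared Hellinger distance between the two bit distributions is $O(\epsilon^2/(KT^2))$, which gives the classical bound.
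\end{proof}

With $K=2$, this example also gives the classical lower bound for rare events quoted in the introduction. We next show that the cost of the preparation stage cannot be brought down to $\Ot(\sqrt K\,T)$.

\begin{prop}\label{prop:prep}
Let $10\le K\le T$. A quantum algorithm which outputs valid normalisers $w_0,\dots,w_T$ for $\alpha=1$, with probability at least $2/3$, for all models with parameter $K$, needs $\Omega(KT)$ calls.
\end{prop}

\begin{proof}
Put $k=\lfloor K/10\rfloor$ and $n=T-2k-1$, and let $(z_{ij})$ be an unknown $k\times n$ array of bits. Let $X_1=(i,0)$, where $i$ is uniform in $\{1,\dots,k\}$. The next $n$ transitions add $z_{i1},\dots,z_{in}$ to the second component modulo $2$. After that the state does not change. One call can be simulated with $O(1)$ queries to the array.

Let $G_t=1$ for $t\le n$. For $j=1,\dots,k$, let $G_{n+2j-1}$ equal $1+9k$ at the state $(j,1)$ and $1$ elsewhere, and let $G_{n+2j}=1/G_{n+2j-1}$. For $t\ge1$, each value of $i$ has probability at least $1/(10k)$ under $\eta_t$. The function $h_{t,s}$ is the ratio of the probabilities of $i$ under $\eta_s$ and $\eta_t$, so $\eta_t(h_{t,s}^2)\le10k\le K$.

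Now $Z_{n+2j}$ is $10$ if row $j$ has odd parity, and is $1$ otherwise. Valid normalisers therefore determine the parity of all $kn$ bits. This needs $\Omega(kn)=\Omega(KT)$ quantum queries~\cite{beals01}.
\end{proof}

For $K\le T$, Theorem~\ref{thm:norm} is thus within a factor of about $\sqrt K$ of optimal. We leave open whether this gap can be closed, and whether $Z_T$ alone can always be estimated with $\Ot(\sqrt K\,T/\epsilon)$ calls. By Proposition~\ref{prop:prep}, an algorithm achieving this would have to avoid learning all of the intermediate normalising constants.

\end{document}
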